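\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\BUC}{\mathrm{BUC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}

\title{Convection-Diffusion Equation for Neural Networks:\\ A Short Proof from Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the theorem of Wang, Bao and Shi that six axioms force the evolution of a base classifier into a neural network to obey a convection-diffusion equation with Lipschitz coefficients. We give a proof of about one page, which uses Taylor's formula and the Arzel\`a--Ascoli theorem and constructs no infinitesimal generator. The coefficients are limits of two trigonometric moments, and the equation follows from a single comparison. The printed statement leaves the notion of solution open and is false if read literally. We fix its meaning, keep the full class of initial data and coefficients, and justify the corrections by counterexamples.
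\end{abstract}

\section{Introduction}

Many neural networks (NNs) are built from residual blocks $x_{l+1}=x_l+\mathcal F(x_l,w_l)$~\cite{he}. Such a block is an Euler step for an ordinary differential equation~\cite{e}, and a classifier carried along the resulting flow solves a first-order partial differential equation (PDE). Noise in the blocks adds a second-order term.

Wang, Bao and Shi~\cite[Theorem 1]{wbs} explain why no other terms occur; the same statement appears in their earlier work with Tao~\cite{wtbs}. They impose six assumptions on the operators
\[\T_t: f\mapsto u(\cdot,t),\qquad t\in[0,T],\]
which turn a base classifier into a network, and derive a convection-diffusion equation for $u$. Their proof follows the scale-space theory of Alvarez, Guichard, Lions and Morel~\cite{aglm}. It first shows, by mollification and an iterated Cauchy estimate, that $(\T_hf-f)/h$ converges for every smooth $f$. It then shows that the limit has the form $F(\nabla f,D^2f,x)$, and finally identifies $F$. This leads us to ask: \textit{can the equation be reached without the generator?}

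Much is known about passing from monotone operators to PDEs. Biton~\cite{biton} reproved and extended the nonlinear theorem of~\cite{aglm} by relying more directly on monotonicity and viscosity solutions, and our proof is in that spirit. Fuchs and Nendel~\cite{fn} obtain viscosity solutions for test functions in the domain of the generator. Park, Criens and Park~\cite{pcp} replace the generator of a sublinear semigroup by an upper limit, and prove that it depends only on derivatives up to order two.

Our ingredients are classical. Reading drift and diffusion from small-time moments is due to Kolmogorov~\cite{kolmogorov}. Bounded substitutes for the coordinates, including the sine, and the selection of subsequences are familiar from convolution semigroups~\cite{hunt,feller}. The comparison at a contact point is the one used for monotone schemes~\cite{bs,aglm}. Our contribution is to arrange them so that all three stages of the original proof disappear: (1) Only finitely many moment functions have to converge, and a subsequence suffices. (2) For sine moments, the regularity assumptions are already the required Lipschitz bounds. (3) A quadratic polynomial in the sines can serve as the test function, and the operators act on it by an exact formula.

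One caveat is needed. The statement in~\cite{wbs} is false if taken word for word. We read the assumptions as the last step of the proof in~\cite{wbs} uses them: they hold from every starting time, and later layers act on the output of earlier ones. For time-homogeneous evolutions this changes nothing. Also, \cite{wbs} neither defines ``solution'' nor proves uniqueness. We prove that $u$ is always a viscosity solution and that no other function is a classical solution. So whenever $u$ has the derivatives used in~\cite{wbs}, it is the unique classical solution. The Discussion shows that classical existence and viscosity uniqueness can both fail under the assumptions.

\section{Theoretical Results}

Let $\BUC$ be the space of bounded uniformly continuous functions on $\R^d$, with the supremum norm $\|\cdot\|$. Let $C_b^\infty$ be the dense subspace of smooth functions with all derivatives bounded, and put $(\tau_zf)(x)=f(x+z)$. For $0\le s\le t\le T$, the flow $\T_{t,s}$ from time $s$ to time $t$ maps $C_b^\infty$ to bounded continuous functions, and $\T_t=\T_{t,0}$. Below, all times lie in $[0,T]$, $f,g\in C_b^\infty$, and the constant $C$ may depend on $f$ in any way.

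\subsection{NN-type assumptions}

\paragraph{[Comparison Principle]} If $f\le g$, then $\T_{t,s}f\le \T_{t,s}g$.

\paragraph{[Markov Property]} $\T_{t,r}=\T_{t,s}\circ\T_{s,r}$ for $r\le s\le t$.

\paragraph{[Linearity]} Each $\T_{t,s}$ is linear, and $\T_{t,s}1=1$.

\subsection{PDE-type assumptions}

\paragraph{[Locality]} If $s<T$ and $D^\alpha f(x)=D^\alpha g(x)$ for all $|\alpha|\ge0$, then
\[(\T_{s+h,s}f-\T_{s+h,s}g)(x)=o(h)\qquad\text{as }h\downarrow0.\]

\paragraph{[Spatial Regularity]} For all $z\in\R^d$,
\[\|\T_{s+h,s}\tau_zf-\tau_z\T_{s+h,s}f\|\le C|z|h.\]

\paragraph{[Temporal Regularity]} For all starting times $r,s$,
\[\|\T_{s+h,s}f-f\|\le Ch,\qquad \|\T_{s+h,s}f-\T_{r+h,r}f\|\le C|s-r|h.\]

Comparison and linearity give $\|\T_{t,s}f\|\le\|f\|$. Together with spatial regularity, this gives
\begin{equation}\label{eq:space}
\|\tau_z\T_{t,s}f-\T_{t,s}f\|\le (CT+\|\nabla f\|)\,|z|.
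\end{equation}
Hence $\T_{t,s}$ extends uniquely to an order-preserving linear contraction of $\BUC$. As in~\cite{wbs}, compositions refer to this extension.

For given coefficients $v$ and $\sigma$, consider the problem
\begin{equation}\label{eq:main}
\begin{cases}
\partial_tu=L_tu:=v(x,t)\cdot\nabla u+\sum_{i,j}\sigma_{i,j}(x,t)\,\partial_i\partial_ju,\\
u(x,0)=f(x).
\end{cases}
\end{equation}
All solutions are required to be bounded and continuous on $\R^d\times[0,T]$ and to take the initial value $f$. A \emph{classical solution} is $C^{2,1}$ (twice continuously differentiable in $x$, once in $t$) and satisfies the equation for $0<t<T$. A \emph{viscosity solution}~\cite{cil} has the following property. If $0<t<T$, $\varphi$ is $C^{2,1}$ near $(x,t)$, and $u-\varphi$ has a local maximum at $(x,t)$, then $\partial_t\varphi\le L_t\varphi$ at that point. At a local minimum the reverse inequality holds. Taking $\varphi=u$ shows that a viscosity solution satisfies the equation pointwise wherever it is $C^{2,1}$.

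\begin{theorem}\label{thm:main}
The six assumptions imply that there are bounded Lipschitz functions $v:\R^d\times[0,T]\to\R^d$ and $\sigma:\R^d\times[0,T]\to\R^{d\times d}$, with $\sigma$ symmetric and positive semidefinite, such that for every $f\in\BUC$:
\begin{enumerate}
\item[(a)] $u(x,t)=\T_tf(x)$ is a uniformly continuous viscosity solution of~\eqref{eq:main};
\item[(b)] every classical solution of~\eqref{eq:main} equals $u$.
\end{enumerate}
\end{theorem}

The whole proof is in Section~\ref{sec:proof} of the Supplementary Information. It does not depend on the Discussion or on Section~\ref{sec:counter}, which concern the formulation of the theorem.

\section{Discussion}

\subsection{Examples on uniqueness}

\paragraph{Regular noise} Suppose that $\sigma^{1/2}$ is Lipschitz in $x$, uniformly in $t$. This covers residual networks ($\sigma=0$) and Gaussian noise injection ($\sigma$ constant). For bounded Lipschitz coefficients with this property, \eqref{eq:main} has at most one viscosity solution for each $f\in\BUC$; see \cite[Theorem 1]{dfo} with \cite[Example 3.6]{cil}. That solution is therefore $u$.

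\paragraph{Degenerate noise} In general, ``viscosity'' in (a) cannot be replaced by ``classical'', and ``classical'' in (b) cannot be replaced by ``viscosity''.

\begin{proposition}\label{prop:counter}
For $d=2$ there are a family $\T_{t,s}=P_{t-s}$ satisfying all six assumptions and a function $f\in\BUC$ for which \eqref{eq:main} has two distinct uniformly continuous viscosity solutions and no classical solution.
\end{proposition}

The proof is in Section~\ref{sec:counter}. The family is time-homogeneous, so it also satisfies the assumptions exactly as printed in~\cite{wbs}.

\subsection{More on the assumptions}

Our assumptions differ from the printed ones in two respects. In the examples below $d=1$, $T=2$, and the data are smooth.

\paragraph{[Starting time]} In~\cite{wbs}, comparison, linearity, locality and spatial regularity are printed for $s=0$ only, and the other two assumptions for $r=0$ only. The proof then repeats at later times what it did at time $0$. The printed conditions do not permit this.

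Take $\T_{t,s}=\exp\big((t^2-s^2)(\tau_1-I)\big)$. These operators are averages of translations, they commute, and $\T_h=I+O(h^2)$ in operator norm. They satisfy every assumption except locality at $s>0$. Here
\[\partial_tu(x,t)=2t\,\big(u(x+1,t)-u(x,t)\big).\]
Since $\T_1$ is invertible on $C_b^\infty$, we can choose $f$ so that $u(\cdot,1)$ vanishes near $0$ and $u(1,1)=1$. Then $\partial_tu(0,1)=2$, and \eqref{eq:main} fails for all $v,\sigma$.

Temporal regularity with $r=0$ is also insufficient. Take $\T_{t,s}=\tau_{\gamma(t)-\gamma(s)}$ with $\gamma(t)=(t-1)_+$. The quantity $|\gamma(s+h)-\gamma(s)-\gamma(h)|$ is at most $\min(s,h)$ and vanishes for $s+h\le1$, so it is at most $2sh$. All printed assumptions hold, but the drift jumps from $0$ to $1$ at $t=1$.

\paragraph{[Order of composition]} The formula printed in~\cite{wbs} is $\T_t=\T_s\circ\T_{t,s}$. The accompanying text asks instead that $\T_t$ be computable from $\T_s$, and the last step of the proof applies the generator to $\T_tf$. Both correspond to our order.

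With the printed order the conclusion fails, even if the assumptions hold from every starting time. Let $\Phi$ be the flow of $\dot x=\sin x$, and put
\[\T_{t,s}f=e^{\alpha\partial_x^2}(f\circ\Phi_\beta),\qquad \alpha=\int_s^t(1-r)_+\,dr,\quad \beta=\int_s^t(r-1)_+\,dr.\]
Comparison and linearity are clear, and $\T_{t,r}=\T_{s,r}\circ\T_{t,s}$ follows by considering $s\le1$ and $s\ge1$. Temporal regularity holds because $\T_{t,s}f$ is Lipschitz in $(\alpha,\beta)$. The formula
\[\T_{t,s}f-f=\int_s^t\T_{r,s}\big[(1-r)_+f''+(r-1)_+f'\sin\big]\,dr\]
gives locality and $\|\T_{t,s}f-f\|_{C^1}\le C_0(t-s)\|f\|_{C^3}$, with $C_0$ independent of $f$. Spatial regularity then follows from the identity
\begin{equation}\label{eq:comm}
\T\tau_zf-\tau_z\T f=(\T-I)(\tau_zf-f)-(\tau_z-I)(\T f-f).
\end{equation}
For $t>1$ we have $u(\cdot,t)=G*g$, where $G$ is the standard Gaussian density and $g=f\circ\Phi_\beta$ is an arbitrary element of $C_b^\infty$. At $(0,t)$, equation \eqref{eq:main} would read
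\[\int (t-1)\sin y\;G(y)g'(y)\,dy=\int\big(v(0,t)+\sigma(0,t)y\big)G(y)g'(y)\,dy.\]
As $g'$ can be any function in $C_c^\infty$, the sine would be affine, which is absurd.

Theorem~\ref{thm:main} still applies to families with the printed order after time is reversed. The operators $\widetilde\T_{t,s}=\T_{T-s,T-t}$ compose in our order, and only locality needs checking. If $f-g$ vanishes to infinite order at $x$, then temporal regularity and locality at any $r<T$ give
\[\limsup_{h\downarrow0}h^{-1}|\T_{t,t-h}(f-g)(x)|\le C|t-r|,\]
and we let $r\to t$. Since $\widetilde\T_T=\T_T$, the final network $\T_Tf$ is the terminal value of a solution of a convection-diffusion equation under either convention.

\subsection{Further comments}

The generator, whose existence takes up the first half of the proof in~\cite{wbs}, can be recovered afterwards. Fix $f\in C_b^\infty$, $s<T$ and $\varepsilon>0$, and choose $g\in C_b^\infty$ with $\|g-L_sf\|\le\varepsilon$. The function $w=f+(t-s)(g+2\varepsilon)$ satisfies $\partial_tw\ge L_tw$ on a short interval $[s,s+\delta]$. Sections~\ref{sec:equation} and~\ref{sec:unique}, applied on that interval, give
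\[\T_{s+h,s}f\le f+h(L_sf+3\varepsilon),\qquad h\le\delta.\]
The same holds for $-f$, so $(\T_{s+h,s}f-f)/h\to L_sf$ uniformly. In particular, $v$ and $\sigma$ do not depend on the subsequence chosen in the proof.

\section{Conclusion}

The convection-diffusion model of Wang, Bao and Shi follows from the compactness of two trigonometric moments and one comparison. The argument covers all bounded uniformly continuous classifiers and allows degenerate, time-dependent coefficients. Uniqueness holds in the sense of Theorem~\ref{thm:main}(b), while uniqueness among all viscosity solutions requires more than the six assumptions.

\begin{thebibliography}{99}
\bibitem{he} K. He, X. Zhang, S. Ren and J. Sun. Deep residual learning for image recognition. \emph{CVPR}, 770--778, 2016.
\bibitem{e} W. E. A proposal on machine learning via dynamical systems. \emph{Commun. Math. Stat.} 5:1--11, 2017.
\bibitem{wbs} T. Wang, C. Bao and Z. Shi. Convection-diffusion equation: a theoretically certified framework for neural networks. arXiv:2403.15726, 2024.
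\bibitem{wtbs} T. Wang, W. Tao, C. Bao and Z. Shi. An axiomatized PDE model of deep neural networks. arXiv:2307.12333, 2023.
\bibitem{aglm} L. Alvarez, F. Guichard, P.-L. Lions and J.-M. Morel. Axioms and fundamental equations of image processing. \emph{Arch. Rational Mech. Anal.} 123:199--257, 1993.
\bibitem{biton} S. Biton. Nonlinear monotone semigroups and viscosity solutions. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 18:383--402, 2001.
\bibitem{fn} F. Fuchs and M. Nendel. Existence of viscosity solutions to abstract Cauchy problems via nonlinear semigroups. arXiv:2502.18270, 2025.
\bibitem{pcp} J. Park, D. Criens and H. Park. Sublinear Markov semigroups beyond uniqueness. arXiv:2609.37881, 2026.
\bibitem{kolmogorov} A. Kolmogoroff. \"Uber die analytischen Methoden in der Wahrscheinlichkeitsrechnung. \emph{Math. Ann.} 104:415--458, 1931.
\bibitem{hunt} G. A. Hunt. Semi-groups of measures on Lie groups. \emph{Trans. Amer. Math. Soc.} 81:264--293, 1956.
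\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem{bs} G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.} 4:271--283, 1991.
\bibitem{cil} M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27:1--67, 1992.
\bibitem{dfo} J. Diehl, P. K. Friz and H. Oberhauser. Parabolic comparison revisited and applications. arXiv:1102.5774, 2011.
\bibitem{lsu} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. Amer. Math. Soc., 1968.
\bibitem{sv} D. W. Stroock and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\end{thebibliography}

\appendix
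\newpage
\begin{center}
{\Large\bf Supplementary Information}
\end{center}

\section{Proof of Theorem 1}\label{sec:proof}

\subsection{The coefficients}

Let $S^x(y)=(\sin(y_1-x_1),\dots,\sin(y_d-x_d))^\top$. Applying the operators entrywise, define for $0\le t\le T-h$
\[v^h(x,t)=\frac1h\,\T_{t+h,t}[S^x](x),\qquad \sigma^h(x,t)=\frac1{2h}\,\T_{t+h,t}\big[S^x(S^x)^\top\big](x).\]
The matrix $\sigma^h$ is symmetric. It is positive semidefinite by \textbf{[Comparison Principle]}, because $(\xi\cdot S^x)^2\ge0$ for every $\xi\in\R^d$.

Each entry of $v^h$ or $\sigma^h$ has the form $m(x,t)=h^{-1}\T_{t+h,t}[g^x](x)$, where $g^x$ is $S^x_i$ or $\frac12S^x_iS^x_j$. By the addition formula for the sine, $g^x$ is a linear combination of at most four fixed functions, with coefficients in $[-1,1]$. So one constant $C$ serves for all $g^x$ in the regularity assumptions. Since $g^x(x)=0$, \textbf{[Temporal Regularity]} gives
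\[|m(x,t)|\le C,\qquad |m(x,t)-m(x,s)|\le C|t-s|.\]
Since $\tau_zg^x=g^{x-z}$, \textbf{[Spatial Regularity]} for $g^x$, evaluated at $x-z$, gives
\[|m(x-z,t)-m(x,t)|\le C|z|.\]
By the Arzel\`a--Ascoli theorem, $(v^h,\sigma^h)$ converges locally uniformly on $\R^d\times[0,T)$ along some sequence $h_n\downarrow0$. The limit $(v,\sigma)$ is bounded and Lipschitz, so it extends to $t=T$, and $\sigma$ is symmetric and positive semidefinite.

\subsection{The convection-diffusion equation}\label{sec:equation}

For $f\in C_b^\infty$, the function $u$ is Lipschitz in $x$ by \eqref{eq:space}. It is Lipschitz in $t$ because
\[\|\T_{t+h}f-\T_tf\|\le\|\T_{t+h,h}(\T_hf-f)\|+\|\T_{t+h,h}f-\T_{t,0}f\|\le Ch+Cht.\]
By density and contraction, $u$ is bounded and uniformly continuous for every $f\in\BUC$, and $u(\cdot,0)=f$.

Let $u-\varphi$ have a local maximum at $(x,t)$, with $0<t<T$. Write $a,p,X$ for the values of $\partial_t\varphi,\nabla\varphi,D^2\varphi$ there. Fix $\varepsilon>0$ and set
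\[Q=u(x,t)+p\cdot S^x+\tfrac12(S^x)^\top(X+\varepsilon I)S^x\in C_b^\infty.\]
Since $S^x(y)=y-x+O(|y-x|^3)$, Taylor's formula for $\varphi$ gives $\delta\in(0,t)$ such that
\[u(y,t-h)+(a-\varepsilon)h\le Q(y)\qquad\text{for }|y-x|<\delta,\ 0<h<\delta.\]
Let $M$ bound the left side for all $y\in\R^d$ and $0<h<\delta$. Put $g=\chi Q+(1-\chi)M$, where $0\le\chi\le1$ is smooth, supported in $\{|y-x|<\delta\}$, and equal to $1$ near $x$. Then $g\in C_b^\infty$, $g=Q$ near $x$, and $u(\cdot,t-h)+(a-\varepsilon)h\le g$ on all of $\R^d$. Applying $\T_{t,t-h}$ to this inequality, we get
\begin{align*}
u(x,t)+(a-\varepsilon)h
&\le \T_{t,t-h}\,g(x) &&\textbf{[Markov], [Comparison]}\\
&=\T_{t+h,t}\,g(x)+O(h^2) &&\textbf{[Temporal Regularity]}\\
&=\T_{t+h,t}\,Q(x)+o(h) &&\textbf{[Locality]}\\
&=u(x,t)+h\big(v^h\cdot p+\tr(\sigma^h(X+\varepsilon I))\big)+o(h) &&\textbf{[Linearity]}
\end{align*}
with $v^h,\sigma^h$ evaluated at $(x,t)$. Cancel $u(x,t)$, divide by $h=h_n$, and let $n\to\infty$ and then $\varepsilon\to0$. The result is $a\le v\cdot p+\tr(\sigma X)$, that is, $\partial_t\varphi\le L_t\varphi$ at $(x,t)$. Replacing $f,\varphi$ by $-f,-\varphi$ handles local minima. This proves (a).

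\subsection{Uniqueness}\label{sec:unique}

Let $w$ be bounded and continuous, with $w(\cdot,0)=f$, and suppose that for $0<t<T$ it is $C^{2,1}$ and satisfies $\partial_tw\ge L_tw$. Since the coefficients are bounded,
\[\psi(x,t)=\log(1+|x|^2)+\frac K{T-t}\]
satisfies $\partial_t\psi>L_t\psi$ for large $K$. For $\varepsilon>0$, the function $u-w-\varepsilon\psi$ tends to $-\infty$ as $|x|\to\infty$ or $t\to T$, so it attains a maximum on $\R^d\times[0,T)$. By (a) with $\varphi=w+\varepsilon\psi$, the maximum cannot occur at a positive time. It therefore occurs at $t=0$ and is negative. Letting $\varepsilon\to0$ gives $u\le w$, also at $t=T$ by continuity. If $w$ is a classical solution, the same argument for $-f$ and $-w$ gives $u\ge w$. This proves (b). \qed

\section{Proof of Proposition 2}\label{sec:counter}

The mechanism is the classical one for a squared Bessel process of dimension one, which may be either reflected or absorbed at $0$. The work lies in checking spatial regularity for a planar version of the reflected process.

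In polar coordinates on $\R^2$, let
\[L=a(r)\partial_r^2+b(r)\big(r^{-1}\partial_r+r^{-2}\partial_\theta^2\big),\qquad a(r)=\frac{2r}{1+3r},\quad b(r)=\frac r{1+r}.\]
Thus $L=\tr(\sigma D^2)$, where $\sigma=a\,e_re_r^\top+b\,e_\theta e_\theta^\top$ is bounded and Lipschitz, and $\sigma(0)=0$.

We use the maximum principle and two standard facts about $\partial_tw=\tr(\alpha(x)D^2w)$, where $\alpha$ is bounded, Lipschitz and uniformly positive definite~\cite{lsu,sv}.
\begin{enumerate}
\item[(F1)] The bounded Cauchy problem is solved by a semigroup $P_t$ of probability kernels. For $g\in C_b^\infty$, the solution $P_tg$ is $C^{2,1}$ up to $t=0$, with these derivatives bounded on finite time intervals, and it is smooth where $\alpha$ is. For $g\in C^2$ with bounded Hessian, $P_tg-g=\int_0^tP_s\tr(\alpha D^2g)\,ds$.
\item[(F2)] A solution on $B_{1/2}\times[0,\tau]$, $0<\tau\le1$, satisfies $|\nabla w(0,\tau)|\le C(\osc w+\Lip w(\cdot,0))$. The last term can be omitted if $\tau=1$. Here $C$ depends only on the ellipticity bounds and the Lipschitz constant of $\alpha$ on $B_{1/2}$.
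\end{enumerate}
For $\tau<1$, (F2) is the interior gradient estimate at scale $\sqrt\tau$, with $|w-w(0,0)|$ bounded by a multiple of the supersolution $(|x|^2+2t\sup\tr\alpha)^{1/2}$.

For $0<\varepsilon\le1$, let $P^\varepsilon_t$ be the semigroup of $L^\varepsilon=L+\varepsilon\Delta$. From now on, $C$ denotes absolute constants. The function $\rho=(r^2+\varepsilon^2)^{1/2}$ satisfies
\[1-r\le\frac{b+\varepsilon}\rho\le L^\varepsilon\rho\le\frac{a+b+2\varepsilon}\rho\le4.\]
So (F1) gives
\begin{equation}\label{eq:moments}
P^\varepsilon_h\big[|\cdot-x|^2\big](x)\le Ch,\qquad h-Ch^{3/2}\le P^\varepsilon_h\rho(0)\le\varepsilon+4h.
\end{equation}

\subsection{A uniform Lipschitz bound}

Write $\|g\|_*=\|g\|+\Lip g$. We claim that
\begin{equation}\label{eq:lip}
\|P^\varepsilon_tg\|_*\le C\|g\|_*.
\end{equation}
By mollification and scaling, we may take $g\in C_b^\infty$ with $\|g\|_*\le1$. Put $w(\cdot,t)=P_t^\varepsilon g$.

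The operator $L^\varepsilon$ commutes with orthogonal maps and annihilates linear functions. For a unit vector $n$, the maximum principle on the half-plane $\{x\cdot n>0\}$ therefore gives
\[w(x,t)-w(x-2(x\cdot n)n,t)\le2x\cdot n.\]
Hence $|w(x,t)-w(y,t)|\le|x-y|$ whenever $|x|=|y|$.

Next, let $q$ be the radial derivative of the circular mean of $w$. It is bounded, vanishes at $r=0$, satisfies $|q|\le1$ at $t=0$, and solves
\[q_t=(a+\varepsilon)q_{rr}+(a'+c)q_r+c'q,\qquad c=\frac1{1+r}+\frac\varepsilon r.\]
Since $c'<0$, the maximum principle gives $|q|\le1$. These two bounds yield the first inequality below, and the second follows from it by the semigroup property and \eqref{eq:moments}:
\begin{equation}\label{eq:osc}
|w(x,t)-w(0,t)|\le3|x|,\qquad |w(0,t+h)-w(0,t)|\le3(\varepsilon+4h).
\end{equation}

Fix $x_0$ and $t>0$. Let $\ell=|x_0|+\varepsilon$ if $|x_0|\le1$, and $\ell=1$ otherwise. With $t_0=(t-\ell)_+$, consider
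\[\widetilde w(y,s)=\ell^{-1}w(x_0+\ell y,\,t_0+\ell s),\qquad |y|\le\tfrac12,\quad 0\le s\le(t-t_0)/\ell.\]
Its coefficient matrix is $\alpha(y)=\ell^{-1}(\sigma(x_0+\ell y)+\varepsilon I)$, which has absolute ellipticity and Lipschitz bounds. Also $\osc\widetilde w\le C$, by \eqref{eq:osc} if $|x_0|\le1$ and by $|w|\le1$ otherwise. If the time interval is shorter than $1$, then $t_0=0$ and $\Lip\widetilde w(\cdot,0)\le1$. So (F2) gives $|\nabla w(x_0,t)|\le C$, which proves \eqref{eq:lip}.

\subsection{The limit semigroup and the two solutions}

For $g\in C_b^\infty$ we have $\|L^\varepsilon g\|_*\le C\|g\|_{C^3}$. By (F1), \eqref{eq:moments} and \eqref{eq:lip},
\begin{equation}\label{eq:gen}
\|P_h^\varepsilon g-g\|_*\le Ch\|g\|_{C^3},\qquad \|P^\varepsilon_hg-g-hL^\varepsilon g\|\le Ch^{3/2}\|g\|_{C^3}.
\end{equation}
In particular, $P^\varepsilon_tg(x)$ is Lipschitz in $(x,t)$, uniformly in $\varepsilon$. Choose $\varepsilon_n\to0$ so that it converges locally uniformly for every $g$ in a countable, uniformly dense subset of $C_c^\infty$. The second-moment bound in \eqref{eq:moments} extends this convergence to all bounded continuous $g$. It also shows that the limits $P_t$ are probability kernels and lets us pass to the limit in $P^\varepsilon_{t+s}=P^\varepsilon_tP^\varepsilon_s$.

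The estimates \eqref{eq:gen} persist for $P_h$ and $L$. The first gives temporal regularity and, by \eqref{eq:comm}, spatial regularity. The second gives locality. Thus $\T_{t,s}=P_{t-s}$ satisfies all six assumptions, with $L_t=L$.

Finally, take $f(x)=\arctan\sqrt{|x|}\in\BUC$. As a function of $r>0$ it satisfies
\[\frac{f''}{f'}=-\frac{1+3r}{2r(1+r)}=-\frac b{ra},\]
so $Lf=0$ away from the origin. If $f-\varphi$ has a local extremum at $(0,t)$ with $0<t<T$, then $\partial_t\varphi(0,t)=0=L\varphi(0,t)$. Hence the stationary function $f$ is a viscosity solution of \eqref{eq:main}.

By Theorem~\ref{thm:main}(a), $u=P_tf$ is also a viscosity solution. Letting $\varepsilon_n\to0$ in \eqref{eq:moments} gives $P_t[\,|\cdot|\,](0)\ge t-Ct^{3/2}>0$ for small $t>0$. Since $f>0$ away from the origin, $u(0,t)>0=f(0)$ for such $t$, and the two solutions differ. A classical solution would equal $u$ by Theorem~\ref{thm:main}(b), and it would be constant in time at the origin because $\sigma(0)=0$. So there is none. \qed

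\end{document}
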